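# On Robust Approximation Measures: Existence and Limits without Invertibility

Claude

*Autonomous unpublished manuscript*

**Abstract**

Orponen and Mannila asked whether an informative measure of approximation quality can be robust under optimization reductions that are not invertible. We construct measures that every polynomial time optimization reduction increases by at most an additive constant. If $NP\ne coNP$, one of them gives bounded error to Vizing's edge coloring algorithm and unbounded error to the trivial algorithm, even on the graphs where both are suboptimal.

We then determine which absolute error guarantees a robust measure can reward. For constant $k$, some robust measure gives bounded error to all algorithms of absolute error at most $k$, but not to all algorithms for the same problems, if and only if the $k$th level of the Boolean hierarchy is not closed under complement. Such a measure exists for every admissible bound $k(n)=o(\log\log n)$, provided that unsatisfiability needs superpolynomial nondeterministic circuits at all large lengths. None exists for $k(n)=1+\lfloor\frac1b\log\log n\rfloor$, for any integer $b\geq1$. Under the deterministic version of the circuit hypothesis, no robust measure gives bounded error to one polynomial time algorithm and unbounded error to another for the traveling salesperson, knapsack, vertex cover or vertex coloring problem.

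## 1 Introduction

The quality of an approximate solution is usually stated as its relative or absolute error. Neither number is stable under transformations that leave a problem computationally unchanged. For instance, adding a large constant to all distances in the traveling salesperson problem (TSP) preserves the optimal tours, but makes the relative error of every tour as small as one likes.

Orponen and Mannila [15] therefore called a quality measure *robust* for a class of reductions if each of them carries solutions of bounded error to solutions of bounded error. They built such a measure for reductions whose solution maps are efficiently invertible, and asked whether interesting robust measures exist without this assumption. The restriction is severe: it excludes the reduction by which they proved the TSP complete.

Other work on invariant measures concerns much smaller classes of transformations. Zemel [18] treats invertible transformations of zero-one programs. The differential ratio [5, 9] is invariant under increasing affine changes of cost, and the domination ratio [7] under order preserving bijections of solutions. We know of no earlier answer to the question of [15].

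In Section 2 we say what we require of an interesting measure. It should give bounded error to some approximation algorithm and unbounded error to a worse one, and the difference should show on instances where neither is optimal. The measure of [15] does not meet this requirement, although it only has to withstand invertible reductions.

Our main results are in Sections 3 and 4. For each error bound $k$ we define a measure $\mu_k$ that is robust under *all* optimization reductions. It regards a solution as good when finding fault with it is nearly as hard as solving the instance. Every algorithm of absolute error at most $k$ has bounded error under $\mu_k$, and no robust measure with this property gives bounded error to fewer algorithms. For constant $k$, the measure meets our requirement on a problem having such an algorithm exactly when the $k$th level of the Boolean hierarchy differs from its complement. For $k=1$ this is the condition $NP\neq coNP$. For growing $k$, under an almost-everywhere form of $coNP\not\subseteq NP/poly$, the exact condition is that for every $d$ we have $k(n^d)=k(n)$ infinitely often.

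Section 5 contains lower bounds that apply to every robust measure. Under an almost-everywhere form of $NP\not\subseteq P/poly$, a robust measure that gives bounded error to one polynomial time algorithm for the metric TSP does so for all of them. The same holds for knapsack, despite its approximation scheme. We also show, without assumptions, that a cost-respecting robust measure cannot distinguish the suboptimal solutions of an instance.

Several of our tools are borrowed. The definition of $\mu_k$ adapts instance complexity [14], and its solvers resemble Chang's nondeterministic bounded query machines [3]. Links between approximation and the Boolean hierarchy appear in [3, 4], where the quality measure is fixed and the reductions are under study. We also use the mind change technique (see [1]), Kadin's easy/hard argument [11], and the method of Gutfreund, Shaltiel and Ta-Shma [8] for making an algorithm find its own mistakes.

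## 2 Problems, reductions, and measures

We use the framework of [15]. A *problem* is an $NP$ minimization problem $\Pi=(D,S,c)$. Each instance $x\in D$ has a set $S(x)$ of feasible solutions of polynomial length, and each solution $s$ has a nonnegative integer cost $c(s)$. Solutions are tagged with their instance $I(s)$; we omit the tags. Instances and solutions can be recognized in polynomial time, and $c$, $I$ and some solution $\mathrm{triv}(x)$ can be computed in polynomial time. The optimal cost is $c^*(x)$. The problem is *$NP$-complete* if $\{\langle x,j\rangle:c^*(x)\le j\}$ is. An *algorithm* always means a polynomial time function $A$ with $A(x)\in S(x)$.

A *reduction* from $\Pi_1$ to $\Pi_2$ is a pair $(f,g)$ of polynomial time functions. Here $f$ maps $D_1$ to $D_2$, and $g(x,\cdot)$ maps $S_2(f(x))$ into $S_1(x)$, taking optimal solutions to optimal solutions. If there is one, we write $\Pi_1\le_o^p\Pi_2$. The *pullback* of an algorithm $A$ for $\Pi_2$ is the algorithm $x\mapsto g(x,A(f(x)))$ for $\Pi_1$.

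A *measure* $\mu$ assigns to every problem a nonnegative function on its solutions that vanishes on the optimal ones. It is *robust* if for every reduction $(f,g)$ and every $r$ there is an $R$ such that

$$\mu(t)\le r\ \Longrightarrow\ \mu(g(x,t))\le R\qquad(x\in D_1,\ t\in S_2(f(x))).$$

An algorithm $A$ has *bounded error* under $\mu$ if $\sup_x\mu(A(x))<\infty$. Under a robust measure, pullbacks inherit bounded error.

Let $A$ and $B$ be algorithms for the same problem.

- The measure *separates* $A$ from $B$ if $A$ has bounded error and $B$ does not.
- It *prefers* $A$ to $B$ if $A$ has bounded error, $c(A(x))<c(B(x))$ for all $x$, and $\mu(B(x))$ is unbounded on the instances where $A(x)$ is not optimal.

Our constructions achieve preference, and our lower bounds exclude even separation. The information distance measure of [15, Corollary 4.2] is the size of the smallest polynomial time program that turns a given solution into an optimal one. It separates no two algorithms, since $A(x)$ can be computed from $B(x)$.

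Throughout, $k$ is an *admissible* error bound: a nondecreasing integer function with $1\le k(n)\le n+1$, computable in time polynomial in $n$. A *$k$-algorithm* is an algorithm $A$ such that

$$c(A(x))-c^*(x)\le k(p(|x|))$$

for some polynomial $p$. Polynomials have nonnegative integer coefficients. Allowing $p$ is only a convenience: by padding the instances, every $k$-algorithm is a pullback of one with absolute error at most $k(|x|)$.

Boolean formulas are coded so that they can be padded to any greater length. We use Cook's theorem in its usual constructive form, in which each satisfying assignment yields a witness in polynomial time.

## 3 Measures robust under all reductions

Fix a programming system over the binary alphabet in which inserting a program as a subroutine into a fixed calling program adds only a constant to its size. The size of $V$ is denoted $|V|$. We need two kinds of programs for a problem $\Pi$. Both receive an arbitrary string $z$ as side information.

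A *test* is a deterministic polynomial time program $V$ that may *refute* a pair $(s,z)$, but never does so when $s$ is optimal.

A *$k$-solver* is a nondeterministic polynomial time program that first decides deterministically whether to *take* or *decline* its input $(x,z)$. If it takes the input, then $x\in D$, and each computation path either fails or prints a pair $(j,s)$ with $s\in S(x)$. The integer $j$ is called the *level*. On every input taken, we require that:

1. all levels satisfy $1\le j\le k(p(|x|+|z|))$, for a polynomial $p$ depending only on the solver;
2. at least one path prints;
3. in every pair of the highest level printed, $s$ is optimal.

In particular, a 1-solver guesses an optimal solution and certifies its optimality.

Let $K_k(x|z)$ be the size of the smallest $k$-solver that takes $(x,z)$. For fixed $x$ this is bounded independently of $z$, since a solver can store $x$ and an optimal solution. Define $\mu_k(s)=0$ if $s$ is optimal, and otherwise

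$$\mu_k(s)=\min\bigl\{m\ge1:\ K_k(I(s)|z)\le|V|+m\ \text{ whenever a test } V \text{ refutes } (s,z)\bigr\}.$$

Thus whoever can see that $s$ is suboptimal can solve the instance, in the above sense, with a program only $\mu_k(s)$ bits longer. The side information takes the place of an inverse for the reduction.

**Theorem 3.1** *For every reduction $(f,g)$ from $\Pi_1$ to $\Pi_2$ there is a constant $C$ such that*

$$\mu_k(g(x,t))\le\mu_k(t)+C$$

*for all $x\in D_1$ and $t\in S_2(f(x))$. In particular, $\mu_k$ is robust.*

*Proof.* Given a test $V$ for $\Pi_1$, let $V'$ refute $(t,\langle x,z\rangle)$ when $x\in D_1$, $t\in S_2(f(x))$, and $V$ refutes $(g(x,t),z)$. Since $g$ preserves optimality, $V'$ is a test for $\Pi_2$. Its size is at most $|V|+C_1$.

Given a $k$-solver $N$ for $\Pi_2$, define $N'$ as follows. On input $(x,z)$ it declines if $x\notin D_1$. Otherwise it runs $N$ on $(f(x),\langle x,z\rangle)$, replacing each printed pair $(j,t)$ by $(j,g(x,t))$. This is a $k$-solver for $\Pi_1$ of size at most $|N|+C_2$. The constants depend only on the reduction and the two problems.

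Now suppose that $g(x,t)$ is suboptimal, so that $t$ is too. Whenever $V$ refutes $(g(x,t),z)$, the test $V'$ refutes $(t,\langle x,z\rangle)$. Hence

$$K_k(x|z)\le K_k(f(x)|\langle x,z\rangle)+C_2\le |V|+C_1+\mu_k(t)+C_2.\qquad\square$$

**Lemma 3.2** *For every problem and every $r$, a single $k$-solver takes all pairs $(x,z)$ with $K_k(x|z)\le r$.*

*Proof.* There are finitely many $k$-solvers of size at most $r$. Run the first one that takes the input, and decline if none does. □

The next result shows that on algorithms, $\mu_k$ is the most demanding robust measure compatible with the guarantee $k$.

**Theorem 3.3** *The following are equivalent for an algorithm $B$ for any problem $\Pi$.*

*(i) $B$ has bounded error under $\mu_k$.*

*(ii) $B$ is a pullback of a $k$-algorithm.*

*(iii) $B$ has bounded error under every robust measure that gives bounded error to all $k$-algorithms.*

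*Proof.* Clearly (ii) implies (iii). To get (i) from (iii), it suffices by Theorem 3.1 to show that every $k$-algorithm $A$ has bounded error under $\mu_k$.

Given a test $V$, let a solver take $(x,z)$ when $x$ is an instance and $V$ refutes $(A(x),z)$. It then guesses a solution $s$ cheaper than $A(x)$ and prints $(c(A(x))-c(s),\,s)$. Such an $s$ exists because $V$ is a test. The levels are within the bound because $A$ is a $k$-algorithm, and the highest level belongs to the optimal solutions. This solver has size $|V|+O(1)$, so $\mu_k(A(x))=O(1)$.

Finally, assume (i). One fixed test refutes $(s,z)$ whenever $z$ is a solution of $I(s)$ cheaper than $s$. By (i) and Lemma 3.2, a single $k$-solver $N$ therefore takes all pairs $(x,z)$ in which $z\in S(x)$ is cheaper than $B(x)$. On these pairs its levels are at most $m(x)=k(q(|x|))$, for some polynomial $q$.

Define a problem with the same instances as $\Pi$ and the following solutions:

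- a solution $\bot$, of cost $m(x)$;
- each pair $(z,\pi)$ such that $z\in S(x)$ is cheaper than $B(x)$ and $\pi$ is a printing path of $N$ on $(x,z)$. Its cost is $m(x)$ minus the level printed.

Always answering $\bot$ is a $k$-algorithm. Let $f$ be the identity, and let $g$ send $\bot$ to $B(x)$ and $(z,\pi)$ to the solution printed on $\pi$. If $\bot$ is optimal, there are no pairs $(z,\pi)$, so $B(x)$ is optimal. If $(z,\pi)$ is optimal, then $\pi$ has the highest level on $(x,z)$ and prints an optimal solution. So $(f,g)$ is a reduction, and (ii) holds. □

It remains to see that $\mu_k$ can give a bad algorithm a bad score. Call $\Pi$ *$k$-solvable* if some $k$-solver takes $(x,\lambda)$ for every instance $x$, where $\lambda$ is the empty string. Such a solver may be assumed to ignore $z$.

**Theorem 3.4** *(i) Suppose that $\Pi$ is not $k$-solvable. If $A$ is a $k$-algorithm for $\Pi$, and $B$ is an algorithm with $c(B(x))>c(A(x))$ for all $x$, then $\mu_k$ prefers $A$ to $B$.*

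*(ii) If $\Pi$ is $k$-solvable, every algorithm for $\Pi$ is a pullback of a $k$-algorithm.*

*Proof.* (i) By Theorem 3.3, $A$ has bounded error. Let $E$ be the set of instances on which $A$ is suboptimal, and suppose that $\mu_k(B(x))$ is bounded on $E$. The test "$c(s)>c(A(I(s)))$" refutes every pair $(B(x),\lambda)$, so $K_k(x|\lambda)$ is bounded on $E$. By Lemma 3.2, one solver takes $(x,\lambda)$ for all $x\in E$. Wherever it declines an instance, $A(x)$ is optimal, and we can print $(1,A(x))$ instead. This makes $\Pi$ $k$-solvable, a contradiction.

(ii) Here $K_k(x|z)$ is bounded, so $\mu_k$ is bounded on $\Pi$. Apply Theorem 3.3. □

**Corollary 3.5** *Assume $NP\ne coNP$. For any $NP$-complete problem, $\mu_1$ prefers each algorithm of absolute error at most 1 to each algorithm whose solutions always cost more.*

*Proof.* A 1-solver taking all instances would certify the value $c^*(x)$. This would put the complement of an $NP$-complete set in $NP$. □

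For example, edge coloring of cubic graphs is $NP$-complete [10], and Vizing's algorithm uses at most four colors [13]. If $NP\ne coNP$, then $\mu_1$ prefers it to the algorithm that gives each edge its own color.

Under the same assumption, $\mu_1$ distinguishes between suboptimal tours in the TSP. Consider the instances with distances 0 and 1 in which the tour $1,2,\dots,n$ has length 1 and at least two edges have distance 1. This subproblem is $NP$-complete, since deciding Hamiltonicity remains so when a Hamiltonian path is given [16]. The corollary applies to the given tour and a tour through two edges of distance 1. Passing between the subproblem and the full TSP changes $\mu_1$ by at most a constant, since tests and solvers can first check membership in the subproblem.

We do not claim that $\mu_k$ is computable. However, a computable measure has the same power of preference, if we do not insist on the additive bound of Theorem 3.1.

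**Proposition 3.6** *There is a robust measure $\nu_k$, computable on each problem, that gives bounded error to all $k$-algorithms and satisfies Theorem 3.4(i) in place of $\mu_k$.*

*Proof.* A *scheme* is a program with an explicit polynomial clock $p$. On an instance $x$, it deterministically either declines or *proposes* a feasible solution. In the latter case it continues nondeterministically, printing pairs as a solver does, with levels from 1 to $k(p(|x|))$. It is *valid at $x$* if one of the following holds:

- it declines;
- it prints, and all its solutions of highest level are optimal;
- it prints nothing, and its proposal is optimal.

Validity at $x$ is decidable. For suboptimal $s\in S(x)$, let $\nu_k(s)$ be the least size of a scheme that proposes $s$ on $x$ and is valid at all instances of length at most $|x|$. Every solution is proposed by some everywhere valid scheme, which stores it along with an optimal one. Hence $\nu_k$ is defined and computable.

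A scheme that is invalid somewhere qualifies for only finitely many solutions. So for each $r$, finitely many everywhere valid schemes propose all suboptimal solutions with $\nu_k\le r$. Composing such a scheme with a reduction gives an everywhere valid scheme, and robustness follows. A $k$-algorithm $A$ yields an everywhere valid scheme that proposes $A(x)$ and guesses improvements, as in Theorem 3.3.

Finally, in the setting of Theorem 3.4(i), suppose that $\nu_k(B(x))$ is bounded on $E$. Then finitely many everywhere valid schemes propose $B(x)$ for all $x\in E$. Whenever one of them proposes $B(x)$ it must print, since $B(x)$ is suboptimal. Whenever none does, $A(x)$ is optimal. So $\Pi$ is $k$-solvable, a contradiction. □

## 4 The guarantees that survive

The following problem is the hardest one that has a $k$-algorithm.

**Multiple Satisfiability ($\mathrm{MSAT}_k$)**

**Instance:** A list $x=(\phi_1,\dots,\phi_m)$ of Boolean formulas, with $1\le m\le k(|x|)$.

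**Objective:** Find a separate truth assignment for each formula, minimizing the number of formulas left unsatisfied. We also admit a solution $\bot$ of cost $m+1$, which satisfies no formula.

Let $A_0=\mathrm{triv}$ set all variables false, and let $B_0$ answer $\bot$. Then $A_0$ is a $k$-algorithm, and $B_0$ always costs more. Write $\#(x)$ for the number of satisfiable formulas in $x$.

**Lemma 4.1** *If $\Pi$ has a $k$-algorithm, then $\Pi\le_o^p\mathrm{MSAT}_k$. If in addition $\mathrm{MSAT}_k$ is $k$-solvable, so is $\Pi$.*

*Proof.* Let $A$ have absolute error at most $m=k(p(|x|))$. For $j=1,\dots,m$, let $\phi_j$ express that $x$ has a solution of cost at most $c(A(x))-j$. Let $f(x)$ be this list, padded to length at least $p(|x|)$. Let $g$ return the cheapest among $A(x)$ and the solutions decoded from satisfying assignments. This is a reduction. For the second claim, run the solver on $f(x)$ and apply $g$ to what it prints. □

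Let $BH_k$ be the class of sets $\{w:\#(F(w))\text{ is odd}\}$, where $F$ is a polynomial time map from strings to instances of $\mathrm{MSAT}_k$. For constant $k$ this is the $k$th level of the Boolean hierarchy [2, 12], and $BH_1=NP$. Levels that grow with the input were studied by Wagner [17].

**Lemma 4.2** *$\mathrm{MSAT}_k$ is $k$-solvable if and only if $BH_k$ is closed under complement.*

*Proof.* Closure under complement is equivalent to the existence of a polynomial time map $F$ from instances to instances such that

$$\#(x)+\#(F(x))\ \text{ is odd for every } x. \tag{1}$$

Suppose that $F$ satisfies (1). Both $x$ and $F(x)$ have at most $m'=k(p(|x|))$ formulas, for some polynomial $p$. Let a solver guess assignments for both lists and count the total number $u$ of formulas satisfied. If $u$ is odd, it prints the assignments for $x$ at level $(u+1)/2\le m'$. The largest possible $u$ is odd by (1), so some path prints. A path attaining this value satisfies every satisfiable formula, so it prints an optimal solution.

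Conversely, suppose that a solver takes every instance $x$, with levels at most $m'=k(p(|x|))$. Give each printed pair $(j,s)$ the parity of the number of formulas that $s$ satisfies. Consider sequences of pairs printed on $x$ whose levels increase strictly and whose parities are even, odd, even, and so on. Let $e(x)\le m'$ be the greatest length of such a sequence, possibly zero.

Every pair of highest level has the parity of $\#(x)$. If $e(x)>0$, a longest sequence ends in this parity. Otherwise its last pair would lie below the highest level, and the sequence could be extended. If $e(x)=0$, no even pair is printed, so $\#(x)$ is odd. In both cases $\#(x)+e(x)$ is odd.

The condition $e(x)\ge i$ is an $NP$ predicate. Cook's theorem thus gives $m'$ formulas of which exactly $e(x)$ are satisfiable. After padding, they form an instance $F(x)$ satisfying (1). □

**Theorem 4.3** *The following are equivalent.*

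*(i) $BH_k$ is not closed under complement.*

*(ii) $\mu_k$ prefers $A_0$ to $B_0$.*

*(iii) Some robust measure gives bounded error to all $k$-algorithms, and separates one of them from another algorithm for the same problem.*

*Proof.* Lemma 4.2 and Theorem 3.4(i) show that (i) implies (ii). Theorems 3.1 and 3.3 show that (ii) implies (iii). If (i) fails, then by Lemmas 4.1 and 4.2 every problem with a $k$-algorithm is $k$-solvable. By Theorem 3.4(ii), all its algorithms are pullbacks of $k$-algorithms, so (iii) fails. □

For $k=1$ the three conditions say that $NP\neq coNP$. For every constant $k$ they hold unless the polynomial hierarchy collapses, by Kadin's theorem [11]. For growing $k$ we need hardness at lengths dictated by $k$, and so we use the following almost-everywhere form of $coNP\not\subseteq NP/poly$.

**Hypothesis H.** For every polynomial $p$, there are only finitely many $n$ for which the unsatisfiable formulas of length $n$ are recognized by a nondeterministic circuit of size $p(n)$.

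Call $k$ *flat* if for every integer $d\ge2$ there are infinitely many $n$ with $k(n^d)=k(n)$.

**Theorem 4.4** *If $k$ is not flat, the conditions of Theorem 4.3 fail. If $k$ is flat and Hypothesis H is true, they hold.*

*Proof.* If $k$ is not flat, there are $d,n_0\geq 2$ with $k(n^d)>k(n)$ for all $n\ge n_0$. Hence

$$k((n+n_0)^d)\ge k(n)+1\quad\text{for all } n. \tag{2}$$

We can therefore append one satisfiable formula to any instance, at the price of polynomial padding. This map satisfies (1).

Now let $k$ be flat, and suppose that a $k$-solver takes all instances of $\mathrm{MSAT}_k$. By Lemma 4.2 it suffices to contradict H. We adapt the argument of [11].

A list of $m=k(n)$ formulas of length $n$ is an instance whose length is polynomial in $n$. So there is a $d$ such that, for all large $n$, the solver's levels on these lists are at most $k(n^d)$. Take any of the infinitely many large $n$ with $k(n^d)=m$. All formulas below have length $n$.

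Call a sequence $u_1,\dots,u_i$ of unsatisfiable formulas, $0\le i\le m$, *low* if the solver prints no level above $m-i$ on any list consisting of $u_1,\dots,u_i$ followed by $m-i$ satisfiable formulas. The empty sequence is low. No sequence of length $m$ is low, since the solver always prints a positive level. Fix a low sequence of greatest length $i<m$.

We claim that a formula $\psi$ is unsatisfiable if and only if the following holds:

> There are satisfiable formulas $\chi_{i+2},\dots,\chi_m$ such that, on the list $(u_1,\dots,u_i,\psi,\chi_{i+2},\dots,\chi_m)$, some path prints a pair $(j,s)$ in which $j\ge m-i$ and $s$ does not satisfy $\psi$.

If $\psi$ is unsatisfiable, then $u_1,\dots,u_i,\psi$ is not low, which gives such a list and path. If $\psi$ is satisfiable, lowness of $u_1,\dots,u_i$ makes any printed level $j\ge m-i$ the highest one. Then $s$ is optimal and satisfies $\psi$. This proves the claim.

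Given $u_1,\dots,u_i$ as advice, the condition can be verified nondeterministically in time bounded by a fixed polynomial in $n$. This contradicts H. □

If $k$ is not flat, then $k(n_0^{d^i})\ge i$ for all $i$, so $k(n)=\Omega(\log\log n)$. Thus every admissible $k(n)=o(\log\log n)$ is flat. On the other hand, for each integer $b\ge1$, the bound given by $1+\lfloor\frac1b\log_2\log_2 n\rfloor$ for $n\geq2$ is not flat, as $d=2^b$ shows. The range $o(\log\log n)$ therefore cannot be widened to $O(\log\log n)$, however small the constant.

## 5 Limits of robust measures

The negative parts of Theorems 4.3 and 4.4 concern measures that give bounded error to all $k$-algorithms. One might hope to escape them with a measure that favors only a few well-chosen algorithms. We now exclude this for many problems. Let **Hypothesis H′** be Hypothesis H with deterministic circuits in place of nondeterministic ones. It follows from H.

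For a problem $\Pi$, define $\Pi^+$ as follows. An instance is a pair $(x,\phi)$, where $x$ is an instance of $\Pi$ and $\phi$ is a formula. One solution is $\bot$, of cost $c(\mathrm{triv}(x))+1$. The others are the pairs $(s,a)$, of cost $c(s)$, where $s\in S(x)$ and $a$ satisfies $\phi$.

**Theorem 5.1** *Assume H′, and let $\mu$ be robust. If some algorithm for $\Pi^+$ has bounded error, then every algorithm for $\Pi$ has bounded error.*

*Proof.* Let $A$ be an algorithm of bounded error for $\Pi^+$. Say that $A$ *misses* $(x,\phi)$ if $\phi$ is satisfiable but $A$ answers $\bot$. For every sufficiently long instance $x$, it misses some $(x,\phi)$ with $|\phi|=|x|$. Otherwise, building $x$ into a circuit for $A$ would decide satisfiability in polynomial size at infinitely many lengths.

We find a miss by the method of [8]. Use Cook's theorem to construct a formula $\psi_x$ whose satisfying assignments yield the pairs $(\phi,a)$ such that $|\phi|=|x|$, $a$ satisfies $\phi$, and $A(x,\phi)=\bot$. For long $x$ this formula is satisfiable. Run $A$ on $(x,\psi_x)$. If it answers $\bot$, put $\phi_x=\psi_x$. If it returns an assignment, let $\phi_x$ be the formula decoded from that assignment. In both cases $A$ misses $(x,\phi_x)$. For the finitely many short $x$, let $\phi_x$ be a fixed satisfiable formula.

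Let $B$ be any algorithm for $\Pi$, and define

$$f(x)=(x,\phi_x),\qquad g(x,(s,a))=s,\qquad g(x,\bot)=B(x).$$

Since $\phi_x$ is always satisfiable, the optimal solutions of $f(x)$ are the pairs $(s,a)$ with $s$ optimal. So $(f,g)$ is a reduction. The pullback of $A$ agrees with $B$ on all but finitely many instances, and hence $B$ has bounded error. □

**Corollary 5.2** *Assume H′. If $\Pi^+\le_o^p\Pi$, no robust measure separates two algorithms for $\Pi$. This applies to the TSP, the metric TSP, vertex cover, vertex coloring, minimum knapsack, and $\mathrm{MSAT}_k$ for every $k$ that is not flat.*

*Proof.* An algorithm of bounded error for $\Pi$ pulls back to one for $\Pi^+$, and Theorem 5.1 applies. It remains to give the reductions.

Every problem reduces to the TSP [15, Theorem 3.3]. The TSP reduces to the metric TSP by adding to every distance a constant larger than all of them.

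For $\mathrm{MSAT}_k^+$, always answering $\bot$ has absolute error at most $k(|x|)+1$. By (2) this is a $k$-algorithm, and Lemma 4.1 gives the reduction.

For the other three problems we combine $x$ with the standard encoding of $\phi$ (cf. [6]). The map $g$ returns $(s,a)$ when a solution of the combined instance yields both a feasible $s$ and a satisfying $a$, and returns $\bot$ otherwise. If $\phi$ is unsatisfiable, $\bot$ is the only solution of $(x,\phi)$. So only satisfiable $\phi$ need be checked.

For vertex cover, take the disjoint union of the two graphs. For coloring, take their join. In both cases an optimal solution is optimal on each part, and so yields an optimal $s$ and a satisfying $a$.

Minimum knapsack asks for a cheapest set of items whose total size meets a demand $t$, where $t$ is at most the size of all items together. Encode $\phi$ as a subset sum instance $b_1,\dots,b_r$ with target $T\le\sum b_i$. Choose $M$ larger than both the total size and the total cost of the items in $x$. Add items of size and cost $Mb_i$, and raise the demand to $MT+t$. In a feasible solution the chosen $b_i$ sum to at least $T$, and any solution with sum $T$ is cheaper than all those with a larger sum. An optimal solution therefore has sum $T$ and solves $x$ optimally. □

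Together with Theorem 4.4, this gives a threshold that puts no requirement on the measure besides robustness.

**Corollary 5.3** *Assume H. Some robust measure separates two algorithms for $\mathrm{MSAT}_k$ if and only if $k$ is flat.* □

Our last two restrictions need no hypothesis. A measure is *cost-respecting* if $c(s)\le c(t)$ implies $\mu(s)\le\mu(t)$ for any two solutions of the same instance, in every problem.

**Proposition 5.4** *Let $\mu$ be robust, and let $\Pi$ be any problem.*

*(i) If $\mu$ is cost-respecting, then for every $r$ there is an $R$ with the following property. If some suboptimal solution of an instance has measure at most $r$, then all solutions of that instance have measure at most $R$.*

*(ii) Let $A,B,B'$ be algorithms, and let $X$ be any set of instances on which $c(A(x))<c(B(x))$. If $\mu(B(x))$ is bounded on $X$, so is $\mu(B'(x))$.*

*Proof.* (i) Let $\Pi'$ have the instances of $\Pi$ and the solutions $(s,s')\in S(x)^2$. The cost is $2c(s)$ if $s'=s$, and $2c(s)+1$ otherwise. With $f$ the identity, the map $t\mapsto(t,t)$ reduces $\Pi'$ to $\Pi$, and the map $(s,s')\mapsto s'$ reduces $\Pi$ to $\Pi'$.

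Let $t$ be suboptimal with $\mu(t)\le r$. The first reduction bounds $\mu(t,t)$ in terms of $r$. If $s^*$ is optimal and $s$ is arbitrary, then $(s^*,s)$ is cheaper than $(t,t)$ and obeys the same bound. The second reduction now bounds $\mu(s)$.

(ii) Let $f$ be the identity. Put $g(x,t)=B'(x)$ if $c(t)>c(A(x))$, and $g(x,t)=t$ otherwise. This is a reduction, and it takes $B(x)$ to $B'(x)$ for $x\in X$. □

By (i), a robust measure that prefers one algorithm to another cannot be cost-respecting. By (ii), it treats alike all algorithms that some other algorithm beats on the instances considered. So the distinction between two grades made in Theorem 3.4 cannot be refined to three.

## 6 Concluding remarks

Invertibility is not needed for robustness. If $NP\neq coNP$, a measure can withstand all optimization reductions and still recognize the merit of Vizing's algorithm. What such measures can recognize is narrowly limited, however. For absolute error guarantees the limit is set exactly by the Boolean hierarchy, and under Hypothesis H′ nothing remains of the differences between algorithms for the TSP or knapsack.

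We do not know on which side bin packing falls. An algorithm of absolute error 1 would bring it under Corollary 3.5, while a reduction from its $\Pi^+$ version would bring it under Corollary 5.2. We also leave open whether the almost-everywhere hypotheses can be weakened. Finally, $\nu_k$ is computable, but we have no efficient way to evaluate it. The further question of [15], on easily computed measures for small classes of reductions, is not settled here.

## References

[1] R. Beigel, Bounded queries to SAT and the Boolean hierarchy, *Theoret. Comput. Sci. 84* (1991) 199–223.

[2] J. Cai, T. Gundermann, J. Hartmanis, L. Hemachandra, V. Sewelson, K. Wagner, G. Wechsung, The Boolean hierarchy I: Structural properties, *SIAM J. Comput. 17* (1988) 1232–1252.

[3] R. Chang, Bounded queries, approximations, and the Boolean hierarchy, *Inform. and Comput. 169* (2001) 129–159.

[4] P. Crescenzi, V. Kann, R. Silvestri, L. Trevisan, Structure in approximation classes, *SIAM J. Comput. 28* (1999) 1759–1782.

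[5] M. Demange, V. Th. Paschos, On an approximation measure founded on the links between optimization and polynomial approximation theory, *Theoret. Comput. Sci. 158* (1996) 117–141.

[6] M. R. Garey, D. S. Johnson, *Computers and Intractability* (W. H. Freeman, San Francisco, 1979).

[7] F. Glover, A. P. Punnen, The travelling salesman problem: new solvable cases and linkages with the development of approximation algorithms, *J. Oper. Res. Soc. 48* (1997) 502–510.

[8] D. Gutfreund, R. Shaltiel, A. Ta-Shma, If NP languages are hard on the worst-case, then it is easy to find their hard instances, *Comput. Complexity 16* (2007) 412–441.

[9] R. Hassin, S. Khuller, z-Approximations, *J. Algorithms 41* (2001) 429–442.

[10] I. Holyer, The NP-completeness of edge-coloring, *SIAM J. Comput. 10* (1981) 718–720.

[11] J. Kadin, The polynomial time hierarchy collapses if the Boolean hierarchy collapses, *SIAM J. Comput. 17* (1988) 1263–1282.

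[12] J. Köbler, U. Schöning, K. W. Wagner, The difference and truth-table hierarchies for NP, *RAIRO Inform. Théor. Appl. 21* (1987) 419–435.

[13] J. Misra, D. Gries, A constructive proof of Vizing's theorem, *Inform. Process. Lett. 41* (1992) 131–133.

[14] P. Orponen, K. Ko, U. Schöning, O. Watanabe, Instance complexity, *J. Assoc. Comput. Mach. 41* (1994) 96–121.

[15] P. Orponen, H. Mannila, On approximation preserving reductions: complete problems and robust measures (revised version), Department of Computer Science, University of Helsinki (1990).

[16] C. H. Papadimitriou, K. Steiglitz, On the complexity of local search for the traveling salesman problem, *SIAM J. Comput. 6* (1977) 76–83.

[17] K. W. Wagner, Bounded query classes, *SIAM J. Comput. 19* (1990) 833–846.

[18] E. Zemel, Measuring the quality of approximate solutions to zero-one programming problems, *Math. of Operations Research 6* (1981) 319–332.
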